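# Fractal Targets in the Dynamic Stochastic Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Stochastic TSP, a vehicle with motion constraints must visit $n$ independent random targets in the least time. Adler, Gal and Karaman asked how this time grows when the targets lie on a fractal. We determine the growth exponent, with bounds that match up to $n^{o(1)}$, for self-similar distributions with the open set condition and dense rotations. For arbitrary weights, we treat the Dubins vehicle and every equiregular symmetric system with compact fibers whose bracket filtration has constant rank in the workspace. For the natural weights, we also treat the double integrator. These vehicles respond to a fractal in different ways. On the natural measure of a planar set of dimension $1<s<2$, the exponent is $s/(s+1)$ for the Reeds–Shepp car and $2/(s+1)$ for the Dubins car, and for the double integrator it peaks at $s=(3+\sqrt{17})/4$. Finally, we find the Reeds–Shepp exponent on the Sierpiński triangle, which shows that the hypothesis on rotations cannot be dropped.

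## I. Introduction and Motivation

### A. Introduction, motivation, and previous work

The shortest Euclidean path through $n$ uniform points of a square has length of order $n^{1/2}$ [2]. Motion constraints change the exponent. It is $2/3$ for the Dubins car [3], which cannot reverse, for the double integrator [4], which has inertia, and for the Reeds–Shepp car, which can reverse. The common explanation is that each of these vehicles can reach an area of order $\varepsilon^3$ in time $\varepsilon$.

Adler, Gal and Karaman [1] study general dynamics whose reachable sets have volume of order $\varepsilon^\gamma$. For targets with a density, they prove a lower bound of order $n^{1-1/\gamma}$ with explicit dependence on the density, and a matching upper bound for symmetric dynamics. They also give upper bounds for Euclidean tours through self-similar sets. The first extension on their list of future work is to treat fractal targets for dynamically constrained tours, with matching lower bounds. This is the problem studied here. For Euclidean paths in the plane, self-similar distributions were analyzed earlier by Lalley [5].

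Volume no longer answers the question. Reachable sets are thin and curved, and their probability depends on how they are aligned with the fractal. The vehicle can choose this alignment after seeing the targets. A vehicle with drift also loses time crossing the gaps of the fractal.

Two other lines of work are relevant. Balogh, Tyson and Warhurst [6] found the range of possible sub-Riemannian dimensions of a set of given Euclidean dimension in a Carnot group. The function $\gamma(s)$ below reduces to the upper end of their range. Peres and Shmerkin [8] and Hochman and Shmerkin [9] showed that dense rotations remove all exceptional directions from Marstrand's projection theorem for self-similar sets. Uniform bounds on slices are known for certain planar self-similar sets [10] and for random sets [11].

### B. Contribution

We find the exponent of the tour length for self-similar distributions in $\mathbb R^d$ with the open set condition and dense rotations. The simplest case is the natural measure on a planar set of dimension $1<s<2$:

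| Vehicle | Uniform on a square | Fractal of dimension $s$ |
|---|---|---|
| Euclidean | $1/2$ | $1-1/s$ |
| Reeds–Shepp | $2/3$ | $s/(s+1)$ |
| Dubins | $2/3$ | $2/(s+1)$ |
| Double integrator | $2/3$ | $\min\{1-1/(2s),\ 2/(s+1)\}$ |

A thinner support therefore helps the Reeds–Shepp car and hurts the Dubins car. For the double integrator the effect is not monotone.

For symmetric dynamics satisfying Assumption 2, and for the Dubins vehicle, we allow arbitrary weights. The two cases depend on opposite parts of the distribution. A symmetric vehicle is slowed by the regions where targets are unusually spread out. A Dubins vehicle is slowed by the most concentrated part of dimension at least $d-1$.

The main geometric step is Proposition 7. After discarding a small part of the measure, it bounds the mass near all nearly flat sets simultaneously. Its proof adapts the local entropy averages of [9]. We pass from mass bounds to tour bounds by the discretization used in [1]. The upper bounds use group Steiner rounding [14] and a version of the sweeping strategies of [3], [4].

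### C. Paper organization

Section II defines the problem, Section III states the results, and Section IV gives the assumptions in full. Sections V and VI prove the lower and upper bounds. Section VII treats the Sierpiński triangle. The Appendix derives the required properties of reachable sets.

## II. Preliminaries and Problem Definition

### A. The dynamic system

A system $\Pi$ moves in a configuration manifold $\mathcal Q$. Its position in the workspace is given by a smooth map $\operatorname{pr}:\mathcal Q\to\mathbb R^d$, where $d\ge2$. We write $D=d-1$.

Let $d_\Pi(q,q')$ be the infimum of the travel times from $q$ to $q'$. The reachable sets are
$$R_\varepsilon(q)=\{q':d_\Pi(q,q')\le\varepsilon\},\qquad \bar R_\varepsilon(q)=\operatorname{pr}(R_\varepsilon(q)).$$
For a finite set $S\subset\mathbb R^d$, let $\mathrm{TSP}_\Pi(S)$ be the infimum of the durations of trajectories that visit all of $S$. We consider three kinds of dynamics.

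**Symmetric systems** have the form $\dot q=\sum_i u_iF_i(q)$, with $|u|\le1$ and smooth vector fields $F_i$. Let $\Delta^l(q)$ be the span of their brackets of length at most $l$, with $\Delta^0=0$, and put
$$m_l=d-\dim \operatorname{pr}_*\Delta^{l-1}(q).$$
We will assume that these numbers do not depend on $q$. The nonzero ones form a sequence $d=m_1\ge\dots\ge m_L\ge1$, whose sum is the parameter $\gamma$ of [1].

The sequence is $(d)$ for Euclidean motion, $(3,1)$ for the Heisenberg system in $\mathbb R^3$, and $(2,1)$ for the unicycle. The travel times of the Reeds–Shepp car and the differential drive are within constant factors of those of the unicycle, so the same results apply to them.

**The Dubins vehicle** follows paths with $|\dot x|=1$ and $|\ddot x|\le1$.

**The double integrator** follows paths with $|\dot x|\le1$ and $|\ddot x|\le1$.

Other bounds on speed and acceleration reduce to these by rescaling space and time.

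### B. Self-similar distributions

Take finitely many, and at least two, similarities $f_i(x)=r_iO_ix+b_i$, with $0<r_i<1$ and $O_i$ orthogonal. Let $K=\bigcup_if_i(K)$ be their attractor, and define $s$ by $\sum_ir_i^s=1$.

Fix a probability vector $p$ with positive entries. Each target has an *address* $i_1i_2\dots$ of independent letters with law $p$, and is located at $\lim_k f_{i_1}\circ\dots\circ f_{i_k}(0)$. We denote its distribution by $\mu_p$. The *natural weights* are $p_i=r_i^s$.

For a word $u$, the symbols $f_u,r_u,O_u,p_u$ denote compositions or products along $u$, and $K_u=f_u(K)$. Let $\mathcal C_\varepsilon$ be the set of words with $r_u\le\varepsilon$ and no proper prefix with this property. Its words satisfy $r_u>r_{\min}\varepsilon$. An address splits into independent consecutive words of $\mathcal C_\varepsilon$, which we call its *$\varepsilon$-blocks*.

For any probability vector $\nu$ on the letters, put
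$$h(\nu)=\frac{\sum_i\nu_i\log\nu_i}{\sum_i\nu_i\log r_i},\qquad \alpha(\nu)=\frac{\sum_i\nu_i\log p_i}{\sum_i\nu_i\log r_i}.$$
We have $h\le s$ and $h\le\alpha$, and $h(p)=\alpha(p)$. In the coordinates $\beta=\nu/\sum_i\nu_i\log(1/r_i)$, which range over a simplex, $\alpha$ is linear and $h=\sum_i\beta_i\log(\|\beta\|_1/\beta_i)$ is concave. Convex combinations of probability vectors are always taken in these coordinates.

The *type* of a word is its vector of letter counts. If the letter frequencies of $u$ are $\nu$, then $p_u=r_u^{\alpha(\nu)}$, and at most $r_u^{-h(\nu)}$ words share its type. This gives the following fact.

**(P1)** The words of $\mathcal C_\varepsilon$ have at most $(\log(1/\varepsilon))^{O(1)}$ types. A type with frequencies $\nu$ contains at most $C\varepsilon^{-h(\nu)}$ of these words, and has probability at most $\varepsilon^{\alpha(\nu)-h(\nu)}$.

### C. The Dynamic Stochastic TSP

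Let $T_n=\mathrm{TSP}_\Pi(X_1,\dots,X_n)$ for independent targets with law $\mu_p$. As in [1], *with very high probability* (wvhp) means with probability at least $1-c_1\exp(-c_2n^{c_3})$ for positive constants $c_i$.

**Definition.** The tour length *has exponent $a$* if, for every $\delta>0$, we have $n^{a-\delta}\le T_n\le n^{a+\delta}$ wvhp.

This implies that $\log T_n/\log n\to a$ almost surely. We repeatedly use the following consequence of the Chernoff bound.

**(P2)** Fix $\delta>0$ and a family of $n^{O(1)}$ sets of addresses. Then wvhp each set, if its probability is $b$, contains between $nb/2-n^\delta$ and $2nb+n^\delta$ of the targets.

The constants $c,C$ may depend on the dynamics, the distribution and $\delta$. The constant in $O(\delta)$ does not depend on $\delta$.

## III. Main Results

Assumption 1 consists of the open set condition and dense rotations. Assumption 2 asks for an equiregular, bracket-generating symmetric system with compact fibers and constant $m_l$.

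### A. Parameters

The weights enter through $h(p)$, which is the dimension of $\mu_p$, and through
$$\kappa(t)=\min\{\alpha(\nu)-h(\nu):h(\nu)\ge t\},\qquad \alpha_*=\min\{\alpha(\nu):h(\nu)\ge d-1\}.$$
The function $\kappa$ is convex and nondecreasing on $[0,s]$, and vanishes on $[0,h(p)]$. It measures how rare the targets are that spread with dimension $t$. The number $\alpha_*$ is needed only when $h(p)>d-1$. For the natural weights, $\kappa=0$ and $\alpha_*=s$.

### B. Symmetric systems

**Theorem 1.** *Under Assumptions 1 and 2, the tour length has exponent*
$$a=\sup\left\{\frac{\sum_{l=1}^Lt_l-1}{\sum_{l=1}^L\bigl(t_l+\kappa(t_l)\bigr)}\ :\ 0\le t_l\le\min(s,m_l),\ \ \sum_lt_l>1\right\}, \tag{1}$$
*where $a=0$ if the set is empty.*

**Corollary 2.** *Under Assumptions 1 and 2, put*
$$\gamma(s)=\sum_{l=1}^L\min(s,m_l).$$
*For the natural weights, the exponent is $a=(1-1/\gamma(s))_+$. Moreover, any $n\ge2$ points of $K$ can be visited in time $Cn^a\log^3n$.*

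Thus, for symmetric systems, an adversary confined to $K$ cannot improve on the exponent of the natural measure.

### C. Systems with drift

**Theorem 3.** *Under Assumption 1, the tour length of the Dubins vehicle has exponent $1$ if $h(p)\le d-1$, and exponent*
$$\frac{2(d-1)}{d-1+\alpha_*}$$
*if $h(p)>d-1$.*

**Theorem 4.** *Under Assumption 1, and for the natural weights, the tour length of the double integrator has exponent*
$$\min\left\{\Bigl(1-\frac1{2s}\Bigr)_+,\ \frac{2(d-1)}{d-1+s}\right\}.$$

The first term comes from stopping at each target, and the second from flying at full speed. In the plane they agree at $s=(3+\sqrt{17})/4$, where the exponent is $(7-\sqrt{17})/4\approx0.719$.

### D. A fractal without rotations

**Theorem 5.** *For the Reeds–Shepp car and the natural measure on the Sierpiński triangle, the tour length has exponent $1-1/\Gamma$, where*
$$\Gamma=2\log_23-\tfrac23.$$
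*Any $n$ points of the triangle can be visited in time $Cn^{1-1/\Gamma}$.*

This exponent is about $0.6005$. A set of the same dimension satisfying Assumption 1 has exponent about $0.6131$.

## IV. Assumptions

### A. Assumptions about the target distribution

**Assumption 1.** There is a nonempty bounded open set whose images under the $f_i$ are disjoint subsets of it. The closed group generated by the $O_i$ contains $SO(d)$.

In the plane, the second condition holds as soon as one map rotates by an irrational multiple of $\pi$. We use two standard consequences of the first condition [15], [16].

**(P3)** A ball of radius $\varepsilon$ meets at most $C$ of the sets $K_u$ with $u\in\mathcal C_\varepsilon$.

**(P4)** The measure $\mu_\nu$ has local dimension $h(\nu)$ almost everywhere. In particular, if $0\le t<h(\nu)$, then $\int|x-y|^{-t}\,d\mu_\nu(y)<\infty$ for $\mu_\nu$-almost every $x$.

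### B. Assumptions about the dynamics

**Assumption 2.** The system is symmetric, $\mathcal Q$ is connected, and $\operatorname{pr}$ is a proper submersion onto $\mathbb R^d$. The brackets of the $F_i$ span every tangent space. For each $l$, the dimensions of $\Delta^l(q)$ and of $\operatorname{pr}_*\Delta^l(q)$ do not depend on $q$.

We call a set $\Sigma\subset\mathbb R^d$ *$\rho$-flat of codimension $m$* if some orthogonal projection $P$ of rank $m$ satisfies
$$|P(x-y)|\le\rho|x-y|\qquad\text{for all }x,y\in\Sigma.$$
Similarities preserve this property. Volumes in $\mathcal Q$ and in the fibers of $\operatorname{pr}$ refer to a fixed Riemannian metric.

**Lemma 6.** *Under Assumption 2 there is an $\omega\ge0$ for which the following hold for small $\varepsilon$, uniformly for $q$ and $x$ in compact sets.*

1. *For each $l\le L$, the set $\bar R_\varepsilon(q)$ lies within $C\varepsilon^l$ of a $C\varepsilon$-flat set of codimension $m_l$.*
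2. *The fiber volume of $R_\varepsilon(q)\cap\operatorname{pr}^{-1}(x)$ is at most $C\varepsilon^\omega$.*
3. *For $1\le j\le L$, a subset of $\operatorname{pr}^{-1}(B(x,\varepsilon^j))$ that is $\varepsilon$-separated in $d_\Pi$ has at most $C\varepsilon^{-\omega-\sum_{l>j}m_l}$ points.*

The proof is in the Appendix.

## V. The DSTSP Lower Bounds

Some two targets are a fixed positive distance apart wvhp. The lower bounds are therefore immediate when the stated exponent is zero.

### A. Mass near flat sets

**Proposition 7.** *Let Assumption 1 hold. Fix $\delta>0$ and a positive probability vector $\nu$, and write $h=h(\nu)$ and $\alpha=\alpha(\nu)$. There is a $\rho\in(0,1)$ with the following property. For every $A\ge1$ and all sufficiently small $\varepsilon$, there is a set $\mathcal W\subset\mathcal C_\varepsilon$ such that:*

1. *$|\mathcal W|\ge\varepsilon^{-h+\delta}$;*
2. *$\varepsilon^{\alpha+\delta}\le p_u\le\varepsilon^{\alpha-\delta}$ for all $u\in\mathcal W$;*
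3. *for every $1\le m\le d$ and every $\rho$-flat set $\Sigma$ of codimension $m$, at most $\varepsilon^{-(h-m)_+-\delta}$ words $u\in\mathcal W$ satisfy $\operatorname{dist}(K_u,\Sigma)\le A\varepsilon$.*

*Proof.* We may assume that $\operatorname{diam}K=1$ and $A\ge1/r_{\min}$. In this proof, letters are drawn with law $\nu$.

Fix $x_0\in K$ and put $x_u=f_u(x_0)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. For $u\in\mathcal C_\rho$ and an orthogonal projection $P$, define
$$\sigma(u,P)=\sum_{v\in\mathcal C_\rho}\nu_v\,\chi\!\left(\frac{|P(x_u-x_v)|}{\rho}\right).$$
This is continuous in $P$ and lies in $[\nu_u,1]$.

*Step 1: one scale, averaged over directions.* Let $dP$ be the invariant probability measure on projections of rank $m$. We use the standard estimate [7, Ch. 3]
$$\mathbb P\bigl(|Pz|\le\eta|z|\bigr)\le C\eta^m\qquad(z\ne0). \tag{2}$$
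For $x\in K_u$ we have $\sigma(u,P)\le\mu_\nu\{y:|P(x-y)|\le7\rho\}$. Hence, for $0\le t<\min(h,m)$,
$$\int\sigma(u,P)\,dP\le C\rho^t\int|x-y|^{-t}\,d\mu_\nu(y).$$
Take $x$ to be a random point and $u$ its first $\rho$-block. The last integral is almost surely finite by (P4). Put
$$E_m=\sum_{u\in\mathcal C_\rho}\nu_u\int\log\sigma(u,P)\,dP.$$
Since $\log\sigma\le0$, Jensen's inequality and Fatou's lemma give $\liminf_{\rho\to0}E_m/\log\rho\ge\min(h,m)$. Fix $\rho$ so small that
$$\frac{E_m}{\log(r_{\min}\rho)}>\min(h,m)-\frac\delta2\qquad\text{for all }m. \tag{3}$$

*Step 2: all directions, averaged over scales.* Let $H$ be the closed group generated by the $O_u$ with $u\in\mathcal C_\rho$. Every word is a concatenation of words of $\mathcal C_\rho$ followed by one of finitely many remainders. A closed subsemigroup of a compact group is a group, so finitely many cosets of $H$ cover the group in Assumption 1. Thus $H$ has finite index in that group, and contains $SO(d)$.

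Let $u_1,u_2,\dots$ be the $\rho$-blocks of a random address. Set
$$G_j=O_{u_1}\cdots O_{u_j},\qquad \sigma_j(P)=\sigma(u_j,G_{j-1}^{-1}PG_{j-1}).$$
By the random ergodic theorem [17], the skew product of the shift with this random walk on $H$ is ergodic. Therefore
$$\frac1N\sum_{j=1}^N\log\sigma_j(P)\longrightarrow E_m \tag{4}$$
for almost every address and almost every $P$ of rank $m$. Conjugation is an isometry, so these averages are equicontinuous in $P$. Hence, almost surely, (4) holds uniformly in $P$.

Let $N$ be the first index with $\rho\,r_{u_1\cdots u_N}<4A\varepsilon$. Then $r_{u_1\cdots u_N}>\varepsilon$, so this word is a prefix of the first $\varepsilon$-block. Also $N\ge(1-o(1))\log\varepsilon/\log(r_{\min}\rho)$. By (3) and (4), with probability tending to one,
$$\prod_{j\le N}\sigma_j(P)\le\varepsilon^{\min(h,m)-\delta/2}\quad\text{for all }m\text{ and all }P\text{ of rank }m. \tag{5}$$

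Let $\mathcal W$ consist of the words $u\in\mathcal C_\varepsilon$ that satisfy (5), property 2, and $\varepsilon^{h+\delta/2}\le\nu_u\le\varepsilon^{h-\delta/2}$. By the law of large numbers, their total $\nu$-weight tends to one. This gives property 1.

*Step 3: counting near a flat set.* Let $\Sigma$ be $\rho$-flat with projection $P$ of rank $m$. Call a word $w$ *near* if $\operatorname{dist}(K_w,\Sigma)\le A\varepsilon$. Prefixes of near words are near.

Suppose that $\rho r_w\ge4A\varepsilon$, and that $wu$ and $wv$ are near, where $u,v\in\mathcal C_\rho$. There are then points $x\in K_{wu}$ and $y\in K_{wv}$ with
$$|P(x-y)|\le2A\varepsilon+\rho(r_w+2A\varepsilon)\le2\rho r_w.$$
Both pieces have diameter at most $\rho r_w$, so $|PO_w(x_u-x_v)|\le4\rho$. Thus, for each near extension $wu$, the number $\sigma(u,O_w^{-1}PO_w)$ is at least the total weight $\sum_v\nu_v$ of the near extensions $wv$. Consequently
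$$\sum_{u:\ wu\text{ near}}\frac{\nu_u}{\sigma(u,O_w^{-1}PO_w)}\le1.$$
Iterating up to the bounded stopping time $N$ gives
$$\mathbb E\Bigl[\mathbf 1\{u_1\cdots u_N\text{ is near}\}\prod_{j\le N}\sigma_j(P)^{-1}\Bigr]\le1.$$
By (5), the near words of $\mathcal W$ have total $\nu$-weight at most $\varepsilon^{\min(h,m)-\delta/2}$. Each has weight at least $\varepsilon^{h+\delta/2}$, which proves property 3. ∎

We now return to addresses with law $p$. Proposition 7 shows that a random $\varepsilon$-block $u$ satisfies
$$\mathbb P(u\in\mathcal W)\ge\varepsilon^{\alpha-h+2\delta}, \tag{6}$$
$$\mathbb P\bigl(u\in\mathcal W,\ \operatorname{dist}(K_u,\Sigma)\le A\varepsilon\bigr)\le\varepsilon^{\alpha-h+\min(h,m)-2\delta}. \tag{7}$$
When we apply the proposition to several vectors $\nu$, we use the smallest of their values of $\rho$.

### B. Symmetric systems

Fix $(t_l)$ admissible in (1). Put
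$$B=\sum_lt_l,\qquad \Lambda=\sum_l\kappa(t_l),\qquad \varepsilon=n^{-1/(B+\Lambda)}.$$
By continuity there are positive vectors $\nu_l$ with $h(\nu_l)\ge t_l-\delta$ and $|\alpha(\nu_l)-h(\nu_l)-\kappa(t_l)|\le\delta$. Let $\mathcal W_l\subset\mathcal C_\varepsilon$ be the corresponding sets from Proposition 7.

Call a target *good* if its $l$-th $\varepsilon$-block lies in $\mathcal W_l$ for every $l\le L$. By (6), this has probability at least $\varepsilon^{\Lambda+3L\delta}$. By (P2), there are at least $\varepsilon^{-B}n^{-O(\delta)}$ good targets wvhp.

Fix $q\in\operatorname{pr}^{-1}(K)$, and let $\Sigma_l$ be the flat sets given by Lemma 6 for $\bar R_{2\varepsilon}(q)$. Suppose that a target lies in this reachable set and that its first $l-1$ blocks form the word $w$. Since $r_w\ge c\varepsilon^{l-1}$, its next block $u$ satisfies
$$\operatorname{dist}(K_u,f_w^{-1}\Sigma_l)\le C\varepsilon.$$
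Applying (7) to the blocks in turn gives
$$\mathbb P\bigl(X\text{ is good and }X\in\bar R_{2\varepsilon}(q)\bigr)\le\varepsilon^{B+\Lambda-4L\delta}\le n^{-1+O(\delta)}.$$

By Lemma 6, $\operatorname{pr}^{-1}(K)$ has an $\varepsilon$-net of size $n^{O(1)}$. By (P2), wvhp the set $\bar R_{2\varepsilon}(q)$ contains at most $n^{O(\delta)}$ good targets for every net point $q$. The targets visited during any time interval of length $\varepsilon$ lie in one such set. A tour therefore needs at least $\varepsilon^{-B}n^{-O(\delta)}$ intervals, and
$$T_n\ge\varepsilon^{1-B}n^{-O(\delta)}=n^{(B-1)/(B+\Lambda)-O(\delta)}.$$
This proves the lower bound in Theorem 1.

### C. The Dubins vehicle

A *pass at speed $v$* is a part of a trajectory with $|\ddot x|\le1$ that starts at speed $v$ and lasts at most $\rho v/4$. Its velocity stays within $\rho v/4$ of its initial value. Its image is therefore $\rho$-flat of codimension $D$ and has diameter at most $v^2$.

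Two points of a pass at distance at most $r$ are visited within time $2r/v$ of each other. Taylor's theorem gives:

**(P5)** The part of a pass at speed $v$ inside any set of diameter $r$ lies within $2r^2/v^2$ of a line.

Put $e=\min(h(p),D)$. If $h(p)\le D$, take $\nu=p$. Otherwise take a positive $\nu$ with $h(\nu)\ge D$ and $\alpha(\nu)\le\alpha_*+\delta$, obtained by moving a minimizer slightly toward $p$. Write $h=h(\nu)$ and $\alpha=\alpha(\nu)$. In both cases $\min(h,D)=e$.

Let $\tau=n^{-1/(\alpha+e)}$. Apply Proposition 7 at scale $\tau$ to $\nu$ and to $p$, obtaining $\mathcal W_1$ and $\mathcal W_2$. Call a target good if its first two $\tau$-blocks lie in these sets, in order. By (6), there are at least $n^{1-O(\delta)}\tau^{\alpha-h}$ good targets wvhp.

Fix $u\in\mathcal W_1$ and a line. By property 2 and (7), the probability that a target is good, has first block $u$, and lies within $C\tau^2$ of the line is at most
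$$\tau^{\alpha+e-3\delta}=n^{-1+O(\delta)}.$$
Polynomially many lines approximate all lines near $K$ to accuracy $\tau^2$. By (P2), wvhp there are at most $n^{O(\delta)}$ such targets, simultaneously for all $u$ and all lines.

By property 3, a pass at speed $1$ meets $K_u$ for at most $\tau^{-(h-e)-\delta}$ words $u\in\mathcal W_1$. By (P5), it therefore visits at most $\tau^{e-h}n^{O(\delta)}$ good targets. Cutting a tour into passes gives
$$T_n\ge n^{1-O(\delta)}\tau^{\alpha-e}=n^{2e/(\alpha+e)-O(\delta)}.$$
If $h(p)\le D$, then $\alpha=e$ and the exponent is $1$. Otherwise $e=D$ and $\alpha\le\alpha_*+\delta$. This proves the lower bound in Theorem 3.

### D. The double integrator

The double integrator can change speed, so we need one set of good targets that works at all speeds. Put
$$e=\min(s,D),\qquad \zeta=\frac{s-e}{s+e},\qquad v_0=n^{-1/(2s)}.$$

**Lemma 8.** *Under Assumption 1 and for the natural weights, wvhp there is a set of at least $n^{1-O(\delta)}$ targets of which every pass at speed $v\in[v_0,1]$ visits at most $n^{O(\delta)}(nv^{2s})^\zeta$.*

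*Proof.* Let $M=\lceil1/\delta\rceil$ and $\varepsilon=n^{-1/(sM)}$, so that $1/\varepsilon=n^{O(\delta)}$. Apply Proposition 7 with $\nu=p$, for which $h=\alpha=s$. Call a target good if its first $2M$ blocks lie in $\mathcal W$. By (6), this has probability at least $\varepsilon^{4M\delta}=n^{-4\delta/s}$.

Given a pass at speed $v$, choose $i\in\{0,\dots,M\}$ with $\varepsilon^{i+1}<v^2\le\varepsilon^i$. Put
$$k=\left\lceil\frac{s(M-i)}{s+e}\right\rceil,\qquad j=i+k\le M.$$
By (P3), applied block by block, the pass meets $K_w$ for at most $C$ words $w$ made of $i$ blocks. Applying property 3 to each of the next $k$ blocks, we see that the good targets on the pass have at most
$$C\varepsilon^{-k(s-e+\delta)}\le n^{O(\delta)}(nv^{2s})^\zeta$$
different prefixes of $j$ blocks.

For each such prefix $w$, (P5) places the part of the pass in $K_w$ within $C\varepsilon^{j+k-1}$ of a line. Fix $w$ and a line, and apply (7) to blocks $j+1,\dots,j+k-1$. The probability that a target is good, has prefix $w$, and is this close to the line is at most
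$$\varepsilon^{sj+e(k-1)-2M\delta}\le n^{-1+O(\delta)},$$
because $sj+ek\ge sM$. Apply (P2) to all values of $i$, all prefixes $w$, and a polynomial net of lines. Then wvhp each prefix contributes at most $n^{O(\delta)}$ good targets to any pass. ∎

By (P2) and (P3), wvhp every ball of radius $2v_0^2$ contains at most $n^{O(\delta)}$ targets.

Cut a tour into consecutive intervals as follows. If the current speed $v$ exceeds $v_0$, take a pass of duration $\rho v/4$. Otherwise take an interval of duration $v_0$, during which the vehicle moves at most $2v_0^2$. On each full interval, the number of good targets visited per unit time is at most
$$n^{O(\delta)}\max_{v_0\le v\le1}\frac{(nv^{2s})^\zeta}{v}=n^{\max(1/(2s),\,\zeta)+O(\delta)}.$$
Completing the last interval adds at most one unit of time. Since $1-\zeta=\min\{1,2D/(s+D)\}$, this proves the lower bound in Theorem 4.

## VI. DSTSP Upper Bounds

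### A. Tours from covering numbers

Let Assumption 2 hold. For $S\subset K$, let $\mathcal N_\varepsilon(S)$ be $\varepsilon^\omega$ times the largest size of an $\varepsilon$-separated subset of $\operatorname{pr}^{-1}(S)$. This quantity is subadditive in $S$. Lemma 6 gives
$$\mathcal N_\varepsilon(S)\le C|S|,\qquad \mathcal N_\varepsilon(S)\le C\varepsilon^{-\sum_{l>j}m_l}\ \text{ if }\operatorname{diam}S\le C\varepsilon^j. \tag{8}$$

A tour must choose a configuration over each target, and this choice must be efficient at all scales. We make it with the following theorem of Garg, Konjevod and Ravi [14].

> Let a rooted tree have edge costs $c_e$ and $n\ge2$ groups of vertices, each of size at most $N$, where $N\ge2$. Suppose that capacities $x_e$ support a unit flow from the root to each group separately. Then some subtree containing the root and meeting every group has cost $O(\log N\log n)\sum_ec_ex_e$.

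**Lemma 9.** *There is a constant $j_0$ such that, for large $n$, every set $S\subset K$ of at most $n$ points satisfies*
$$\mathrm{TSP}_\Pi(S)\le C\log^2n\,\Bigl(1+\sum_{j=j_0}^{J}2^{-j}\mathcal N_{2^{-j}}(S)\Bigr),\qquad J=\lceil\log_2n\rceil.$$

*Proof.* Choose $j_0$ so that Lemma 6 applies below scale $2^{2-j_0}$. For $j_0\le j\le J$, take a maximal $2^{-j}$-separated subset of $\operatorname{pr}^{-1}(S)$ as level $j$ of a tree. For $j>j_0$, join each vertex to a nearest vertex of level $j-1$, at cost $2^{1-j}$. Join the boundedly many vertices of level $j_0$ to a root configuration at bounded cost.

Assign each configuration in $\operatorname{pr}^{-1}(S)$ to a nearest vertex of level $J$. The group of a target $x$ consists of the vertices assigned to configurations in $\operatorname{pr}^{-1}(x)$. Each group has size $n^{O(1)}$.

The normalized volume on $\operatorname{pr}^{-1}(x)$ defines a unit flow to this group. A configuration routed through a vertex of level $j$ lies within $2^{1-j}$ of that vertex. The fibers over $K$ have volume bounded below, so Lemma 6 bounds the flow into the vertex by $C2^{-j\omega}$.

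Use these bounds as capacities. The edges entering level $j$ then contribute at most $C2^{-j}\mathcal N_{2^{-j}}(S)$ to $\sum_ec_ex_e$. Traverse the subtree given by the theorem, which is possible because the dynamics are symmetric. Visiting each target from a vertex of its group adds total time $O(n2^{-J})=O(1)$. ∎

### B. Symmetric systems

**Lemma 10.** *Let $h_1,\dots,h_L\in[0,s]$, and put*
$$B=\min_{1\le j\le L}\Bigl(\sum_{l\le j}h_l+\sum_{l>j}m_l\Bigr),\qquad \Lambda=\sum_l\kappa(h_l).$$
*Then the number $a$ in (1) satisfies $a(B+\Lambda)\ge B-1$.*

*Proof.* Taking $j$ to be the last index with $m_j\ge s$ shows that $B\le\gamma(s)$. Hence there is a $\lambda\in[0,s]$ for which the numbers $t_l=\min(\lambda,m_l)$ sum to $B$. They are nonincreasing. Let $k$ be the last index with $m_k\ge\lambda$.

For $j\ge k$, the definition of $B$ gives $\sum_{l\le j}t_l\le\sum_{l\le j}h_l$. For $j<k$, the sum of the $j$ largest $h_l$ is at least
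$$\frac jk\sum_{l\le k}h_l\ge j\lambda=\sum_{l\le j}t_l.$$
Thus $(h_l)$ weakly majorizes $(t_l)$. Since $\kappa$ is convex and nondecreasing, the Tomić–Weyl inequality [18] gives $\sum_l\kappa(t_l)\le\Lambda$. The claim follows from (1) if $B>1$, and is trivial otherwise. ∎

Fix a scale $\varepsilon=2^{-j}$ appearing in Lemma 9. Classify the targets by the types of their first $L$ blocks at this scale. By (P1), there are $(\log n)^{O(1)}$ classes over all the scales together.

Consider a class $S$ whose types have frequencies $\nu_1,\dots,\nu_L$. Put $h_l=h(\nu_l)$, and define $B$ and $\Lambda$ as in Lemma 10. For each $k\le L$, the class is covered by $C\varepsilon^{-\sum_{l\le k}h_l}$ sets of diameter $C\varepsilon^k$. By (8), $\mathcal N_\varepsilon(S)\le C\varepsilon^{-B}$.

The class has probability at most $\varepsilon^\Lambda$, so wvhp $|S|\le2n\varepsilon^\Lambda+n^\delta$. Using $\min(x,y)\le x^{1-a}y^a$ and Lemma 10, we obtain
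$$\varepsilon\,\mathcal N_\varepsilon(S)\le Cn^\delta+C\varepsilon\min(\varepsilon^{-B},n\varepsilon^\Lambda)\le Cn^\delta+Cn^a\varepsilon^{1-B+a(B+\Lambda)}\le C(n^\delta+n^a).$$
Summing over classes and scales in Lemma 9 completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* For the natural weights $\kappa=0$, so (1) equals $(1-1/\gamma(s))_+$. The set $K$ is covered by $Cr^{-s}$ balls of radius $r$. Take $r=\varepsilon^j$, where $j$ is the last index with $m_j\ge s$. Then (8) gives $\mathcal N_\varepsilon(S)\le C\min(n,\varepsilon^{-\gamma(s)})$ for any set $S$ of $n$ points of $K$. Every term in the sum in Lemma 9 is therefore at most $Cn^a$. ∎

### C. Sweeping with the Dubins vehicle

**Lemma 11.** *Let $S\subset K$ have at most $n$ points, where $n\ge2$. Let $U\ge1$ and $0<\tau\le1/2$. Suppose that*
$$|S\cap B(x,r)|\le U(r/\tau^2)^D\qquad\text{for all }x\text{ and all }r\in[\tau^2,\tau].$$
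*Then the Dubins vehicle can visit $S$ in time $CU\tau^{-2D}\log(1/\tau)\log n$.*

*Proof.* Take a uniformly rotated grid of boxes with one side of length $\tau/2$ and $D$ sides of length $c\tau^2$, where $c$ is a small constant. Each box has diameter at most $\tau$. By (2), two points at distance $r$ share a box with probability at most $C(\tau^2/r)^D$.

Summing over dyadic distances, the box of a given point contains on average at most $U'=CU\log(1/\tau)$ points of $S$. Hence, for some rotation, at least half of $S$ lies in boxes containing at most $2U'$ points.

At most $C\tau^{-2D}$ rows of boxes meet $K$. In one row, select at most one target from every second box. Write the selected targets as $(x_i,y_i)\in\mathbb R\times\mathbb R^D$, with the axis of the row at $y=0$. Let $\psi$ be a smooth function supported in $(-1/4,1/4)$ with $\psi(0)=1$. The graph
$$y(x)=\sum_iy_i\,\psi\bigl((x-x_i)/\tau\bigr)$$
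passes through all the selected targets. Its summands have disjoint supports and $|y_i|\le\sqrt D\,c\tau^2$, so its curvature is at most $1$ for small $c$.

Following this graph across $K$ takes bounded time, as does moving between any two configurations over a bounded region. Thus $O(U')$ sweeps of each row collect at least half of $S$. The remaining targets still satisfy the hypothesis, and $O(\log n)$ repetitions collect them all. ∎

We now prove the upper bound in Theorem 3. The bound $T_n\le Cn$ always holds, so assume that $h(p)>D$. Put $\eta=\alpha_*-D\ge0$ and $\tau=n^{-1/(2D+\eta)}$.

Every $\nu$ with $h(\nu)<D$ satisfies $\alpha(\nu)-h(\nu)\ge\eta$. To see this, move $\nu$ toward $p$ until $h=D$. The convex function $\alpha-h$ is nonnegative and vanishes at $p$, so it does not increase. At the point reached, it is at least $\alpha_*-D$.

Call a target *exceptional* if, for some $r=2^{-j}\tau\in[\tau^2/2,\tau]$, the frequencies $\nu$ of its first $r$-block satisfy $h(\nu)<D$. By (P1), this has probability at most $\tau^\eta(\log n)^{O(1)}$. So wvhp there are at most $n^\delta\tau^{-2D}$ exceptional targets. We visit them one at a time.

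For every other target, the first $r$-block $u$ has $p_u\le r^{\alpha_*}$ at each of these scales. By (P3), the expected number of nonexceptional targets in a ball of radius $r\in[\tau^2,\tau]$ is at most
$$Cnr^{\alpha_*}=C(r/\tau^2)^D(r/\tau)^\eta\le C(r/\tau^2)^D.$$
Apply (P2) to a polynomial net of balls. Then wvhp the nonexceptional targets satisfy Lemma 11 with $U=Cn^\delta$. The total time is at most
$$n^{O(\delta)}\tau^{-2D}=n^{2D/(D+\alpha_*)+O(\delta)},$$
which completes the proof of Theorem 3. ∎

### D. The double integrator

The double integrator can follow any Dubins path. Theorem 3 therefore bounds its exponent by $\min\{1,2D/(D+s)\}$.

It can also move from rest to rest over a distance $r\le C$ in time $C\sqrt r$. Traverse the tree of dyadic cubes that contain targets, down to side length about $n^{-2}$, and visit each target from its smallest cube. This takes time at most
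$$C+C\sum_r\min(n,r^{-s})\sqrt r\le Cn^{(1-1/(2s))_+}\log n.$$
The better of the two strategies gives the upper bound in Theorem 4. ∎

## VII. The Sierpiński Triangle

Let $f_i(x)=(x+z_i)/2$, where $z_1,z_2,z_3$ are the vertices of a unit equilateral triangle. Let $\mu$ be the natural measure, so that $s=\log_23$.

Slices in special directions are known to be atypical for this set [13]. The upper bound below chooses among such directions according to digit frequencies, an idea used by Harangi [12] to cover the Koch curve by tubes. The lower bound shows that no other choice of headings improves the exponent.

### A. Lower bound

**Lemma 12.** *For the Sierpiński triangle and $\nu=p$, Proposition 7 holds with the bound in property 3 for $m=1$ replaced by $\varepsilon^{-2/3-\delta}$.*

*Proof.* The case $m=2$ follows from (P3). A strip of width $2^{-N}$ meets $O(2^N)$ of the $3^N$ triangles of level $N$. Hence lines have measure zero, and thin strips have uniformly small measure.

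For a unit vector $\theta$, let $a\le b\le c$ be the three numbers $\langle z_i,\theta\rangle$. The three pieces of $K$ project into
$$\Bigl[a,\frac{a+c}2\Bigr],\qquad I_\theta=\Bigl[\frac{a+b}2,\frac{b+c}2\Bigr],\qquad\Bigl[\frac{a+c}2,c\Bigr].$$
The outer intervals meet only at $o_\theta=(a+c)/2$, which lies in $I_\theta$. Let $Z=\langle X,\theta\rangle$ with $X\sim\mu$. Conditioning on the first letter gives, for every $\theta$,
$$\mathbb P(Z\in I_\theta)=\tfrac13\bigl(\mathbb P(Z\ge b)+1+\mathbb P(Z\le b)\bigr)=\tfrac23.$$

For small $\rho$, we can therefore choose a continuous function $\phi:K\times S^1\to[1,3]$ such that:

- $\phi(y,\theta)\ge2$ when $\langle y,\theta\rangle$ is within $2\rho$ of $I_\theta$;
- $\phi(y,\theta)=3$ when $\langle y,\theta\rangle$ is within $2\rho$ of $o_\theta$;
- $\int\log_2\phi(y,\theta)\,d\mu(y)\le2/3+\delta/4$ for every $\theta$.

Let $N$ be the common length of the words in $\mathcal C_\varepsilon$. For an address, let $y_j$ be the point obtained by deleting its first $j$ letters. By the ergodic theorem and equicontinuity in $\theta$, with probability tending to one,
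$$\prod_{j<N}\phi(y_j,\theta)\le2^{(2/3+\delta/2)N}\qquad\text{for all }\theta. \tag{9}$$
Let $\mathcal W$ consist of the length-$N$ prefixes of addresses satisfying (9). Properties 1 and 2 hold.

Let $\Sigma$ be $\rho$-flat with respect to the projection onto $\theta$, and define near words as before. Take a near word $u\in\mathcal W$, extend it to an address satisfying (9), and let $w$ be its prefix of length $j$. If $wi$ is near, flatness shows that $\langle y_j,\theta\rangle$ is within $\rho+C2^j\varepsilon$ of the projection of $K_i$. This distance is at most $2\rho$, except for boundedly many values of $j<N$. For all other $j$, the word $w$ has at most $\phi(y_j,\theta)$ near children.

Walk down the tree of near words, choosing a near child uniformly at each step. By (9), each near word of $\mathcal W$ is reached with probability at least $C^{-1}2^{-(2/3+\delta/2)N}$. These probabilities sum to at most one, which proves the lemma. ∎

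Now repeat Section V-B with $(m_1,m_2)=(2,1)$, $\Lambda=0$ and $\varepsilon=n^{-1/\Gamma}$. Up to factors $\varepsilon^{-O(\delta)}$, the first block contributes $\varepsilon^s$ to the probability of a reachable set, and the second contributes $\varepsilon^{s-2/3}$. Their product is $\varepsilon^\Gamma$. Hence $T_n\ge n^{1-1/\Gamma-O(\delta)}$ wvhp.

### B. Upper bound

Take any $n$ points of $K$, choose an address for each, and put $N=\lceil\log_2n/\Gamma\rceil$. Assign each point to a letter $i$ that occurs at most $N/3$ times in positions $N+1,\dots,2N$ of its address. We tour the three classes separately.

For class $i$, visit every target with heading parallel to the side opposite $z_i$. Use coordinates $(x,y)$ along and across that side. The car moves between two such configurations in time $C(|\Delta x|+|\Delta y|^{1/2})$. The binary digits of the normalized height $y$ record the positions at which the address has the letter $i$.

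Define a cell of level $j$ by fixing the first $j$ letters and the first $2j$ of these binary digits. The cells are nested, and each has diameter at most $C2^{-j}$ in travel time.

There are at most $6^j$ cells of level $j$. The levels $j<N/2$ therefore contribute $O(3^{N/2})$ to a traversal of the cell tree.

The number of binary strings of length $k$ with at most $N/3$ ones is at most $2^{N/3}(3/2)^k$. For $N/2\le j\le N$, level $j$ therefore contributes at most
$$C\,2^{-j}\cdot3^j\cdot2^{N-j}\cdot2^{N/3}(3/2)^{2j-N}.$$
This expression grows by a factor $27/16$ at each level, and equals $C2^{(\Gamma-1)N}$ at $j=N$.

Visiting the targets within the cells of level $N$ adds $Cn2^{-N}$. The total time is $O(n^{1-1/\Gamma})$, which completes the proof of Theorem 5. ∎

## VIII. Conclusion

For uniform targets in a square, the Reeds–Shepp car, the Dubins car and the double integrator share one growth exponent. On self-similar distributions satisfying Assumption 1, they follow three different laws. For the natural weights, a symmetric system satisfying Assumption 2 keeps the form of the law in [1], with $\gamma$ replaced by $\gamma(s)$. The Dubins vehicle also pays for the gaps it must cross. The double integrator attains its exponent either by stopping at every target or by flying at full speed.

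### A. Future work

Our bounds leave factors $n^{o(1)}$ undetermined. Theorem 4 is restricted to the natural weights. With other weights, the best speed may vary across different parts of the distribution.

Among fractals with finite rotation groups, we have treated only the Sierpiński triangle with the Reeds–Shepp car. The Koch curve and the Menger sponge, both mentioned in [1], are not covered. Theorem 5 shows that in this setting the dimension alone need not determine the answer.

## References

[1] A. Adler, O. Gal, and S. Karaman, "Agility and target distribution in the dynamic stochastic traveling salesman problem," arXiv preprint, February 2023.

[2] J. Beardwood, J. H. Halton, and J. M. Hammersley, "The shortest path through many points," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[3] K. Savla, E. Frazzoli, and F. Bullo, "Traveling salesperson problems for the Dubins vehicle," *IEEE Trans. Automat. Control*, vol. 53, 2008.

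[4] K. Savla, F. Bullo, and E. Frazzoli, "Traveling salesperson problems for a double integrator," *IEEE Trans. Automat. Control*, vol. 54, 2009; arXiv:cs/0609097.

[5] S. P. Lalley, "Traveling salesman with a self-similar itinerary," *Probab. Engrg. Inform. Sci.*, vol. 4, 1990.

[6] Z. M. Balogh, J. T. Tyson, and B. Warhurst, "Sub-Riemannian vs. Euclidean dimension comparison and fractal geometry on Carnot groups," *Adv. Math.*, vol. 220, 2009.

[7] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[8] Y. Peres and P. Shmerkin, "Resonance between Cantor sets," *Ergodic Theory Dynam. Systems*, vol. 29, 2009.

[9] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

[10] P. Shmerkin, "On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions," *Ann. of Math.*, vol. 189, 2019.

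[11] P. Shmerkin and V. Suomala, "Sets which are not tube null and intersection properties of random measures," *J. London Math. Soc.*, vol. 91, 2015; arXiv:1204.5883.

[12] V. Harangi, "The Koch snowflake curve is tube-null," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[13] B. Bárány, A. Ferguson, and K. Simon, "Slicing the Sierpiński gasket," *Nonlinearity*, vol. 25, 2012.

[14] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, vol. 37, 2000.

[15] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[16] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[17] S. Kakutani, "Random ergodic theorems and Markoff processes with a stable distribution," *Proc. Second Berkeley Symposium*, 1951.

[18] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

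[19] F. Jean, *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*, Springer, 2014.

## Appendix: Equiregular Control-Affine Dynamics

We use the Ball–Box Theorem in the following form [19, Ch. 2]. Suppose that the system is equiregular and bracket generating. Take a smooth local frame with integer weights, such that the fields of weight at most $l$ form a basis of $\Delta^l$ for every $l$. Let $\Phi_q$ be the coordinate map obtained by composing their flows from $q$ in any fixed order. Then, locally uniformly in $q$ and for small $\varepsilon$,
$$\Phi_q(\mathrm{Box}(c\varepsilon))\subset R_\varepsilon(q)\subset\Phi_q(\mathrm{Box}(C\varepsilon)).$$
Here $\mathrm{Box}(\varepsilon)$ bounds each coordinate of weight $w$ by $\varepsilon^w$ in absolute value.

*Proof of Lemma 6.* By Assumption 2, the spaces $\Delta^l\cap\ker\operatorname{pr}_*$ have constant dimension. We can therefore choose the local frame to consist of fields $Z_i$ spanning the tangent spaces of the fibers, together with fields $Y_1,\dots,Y_d$. Let $\omega$ be the sum of the weights of the $Z_i$. The weights $w_i$ of the $Y_i$ satisfy $\#\{i:w_i\ge l\}=m_l$.

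Define $\Phi_q(y,z)$ by following the fields $Y_i$ first and the fields $Z_i$ last. The latter flows preserve fibers, so
$$\operatorname{pr}\Phi_q(y,z)=\Psi_q(y)$$
for a local diffeomorphism $\Psi_q$ depending smoothly on $q$. By compactness, finitely many such frames suffice, and the estimates below are uniform.

For part 1, take the image under $\Psi_q$ of the points of $\mathrm{Box}(C\varepsilon)$ with $y_i=0$ whenever $w_i\ge l$. This set is $C\varepsilon$-flat of codimension $m_l$, by Taylor's theorem. Every point of $\bar R_\varepsilon(q)$ is within $C\varepsilon^l$ of it.

For part 2, the fibers in these coordinates are the sets on which $y$ is constant. The admissible values of $z$ have volume at most $C\varepsilon^\omega$.

For part 3, put $r=\varepsilon^j$. The balls of radius $\varepsilon/3$ around the points of the separated set are disjoint. Each contains a set $\Phi_q(\mathrm{Box}(c\varepsilon)\cap\{|y|_\infty\le r\})$, of volume at least $c\varepsilon^\omega\prod_i\min(r,\varepsilon^{w_i})$. These sets lie in $\operatorname{pr}^{-1}(B(x,Cr))$, which has volume at most $Cr^d$. Their number is therefore at most
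$$C\varepsilon^{-\omega-\sum_i(w_i-j)_+}=C\varepsilon^{-\omega-\sum_{l>j}m_l}.\qquad∎$$
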